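# A note on refining a d-separation tree to a minimal one

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Guo and Jing showed that the minimal d-separation trees of a directed acyclic graph (DAG) are the clique trees of the minimal triangulations of its moral graph. A tree obtained in this way can be exponentially more costly than a non-minimal tree that is already at hand. We strengthen the construction so that its output lies below any prescribed tree. Given the moral graph of a connected DAG on $n$ vertices and a reduced d-separation tree $T$ whose largest node has $w$ vertices, we construct a minimal d-separation tree with every node inside a node of $T$. The algorithm is deterministic and takes $O(nw^{\alpha-1}\log^2w)$ time, where $O(p^\alpha)$ bounds the time for multiplying $p\times p$ matrices. This is linear for bounded $w$ and $O(n^{2.372})$ in all cases. The previous bound for the underlying graph problem was $O(nm)$ for $m$ edges, which is cubic on dense graphs. Under the high-dimensional orthogonal vectors hypothesis, the worst-case exponent of $n$ is optimal, even for testing whether $T$ is minimal.

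*Keywords:* Bayesian network; Clique tree; Matrix multiplication; Minimal d-separation tree; Minimal triangulation sandwich problem; Structural learning

## 1. Introduction

A Bayesian network encodes conditional independencies among random variables by a DAG. Constraint-based methods recover its structure by looking for sets that d-separate pairs of variables, and this search can take a very large number of tests. Xie, Geng and Zhao [21] showed that the search may be confined to the nodes of a d-separation tree. Liu, Guo and Jing [12] ordered these trees by containment of nodes and proved that a smaller tree has a smaller worst-case number of tests. Their main theorem identifies the minimal trees with the clique trees of the minimal triangulations of the moral graph. Hence *some* minimal tree can be found by any minimal triangulation algorithm.

Minimality alone does not keep the number of tests small. Example 1 below gives a DAG with one minimal tree of linear cost and another of exponential cost. A reasonably good tree $T$, on the other hand, is often available from prior knowledge, from a heuristic or from a treewidth algorithm. What is needed then is a minimal tree *below* $T$, and the fast algorithm of Heggernes, Telle and Villanger [10] does not offer this control.

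In graph terms, the task is to find a minimal triangulation inside a given triangulation. This is the minimal triangulation sandwich problem of Blair, Heggernes and Telle [3]. Dahlhaus [6] solved it in 1997 in $O(nm)$ time for graphs with $n$ vertices and $m$ edges. To our knowledge, no $O(n^{3-\varepsilon})$ algorithm has been given since.

We solve the problem in $O(nw^{1.372})$ time, where $w$ is the size of the largest node of $T$. The exponent decreases with that of matrix multiplication, and we show that beating matrix multiplication time would refute a standard hypothesis on orthogonal vectors. The main step is to replace the sandwich problem by a logarithmic number of unconstrained triangulation problems. Their solutions need not lie inside the given triangulation. However, the edges that belong to two of their cliques do, and these are the only edges we keep.

Section 2 fixes the terminology and states the known results that we use. Section 3 contains the construction, the lower bounds and a comparison with earlier algorithms. Section 4 concludes.

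## 2. Notation and definitions

Our terminology is mostly that of [12]. Running times refer to a word RAM with words of logarithmic length. We fix a constant $\alpha\ge2$ such that two $p\times p$ integer matrices with word-size entries can be multiplied in $O(p^\alpha)$ time. Any $\alpha$ above the matrix multiplication exponent $\omega$ will do, and $\omega<2.372$ [1].

### 2.1. Undirected graphs and tree decompositions

Let $U$ be a simple undirected graph on $V$, and let $U[A]$ be the subgraph induced by $A\subseteq V$. For graphs on the same vertex set, $U\subseteq M$ means that every edge of $U$ is an edge of $M$. The set of vertices outside $A$ with a neighbor in $A$ is $N_U(A)$, and $N_U[A]=A\cup N_U(A)$. A set is *complete* if its vertices are pairwise adjacent, and *completing* a set means adding all missing edges inside it. A *clique* is a maximal complete set.

A *tree decomposition* of $U$ is a tree whose nodes are subsets of $V$, possibly empty or repeated, such that every vertex and every edge lies in some node, and the nodes containing any given vertex form a subtree. We use two standard properties: every complete set lies in a node, and the nodes that meet a connected set form a subtree.

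### 2.2. Triangulated graphs and elimination trees

A graph is *triangulated* if each cycle of length at least four has a chord. Equivalently, it has a tree decomposition whose nodes are complete. Such a graph has at most $|V|$ cliques. They can be arranged in linear time into a tree decomposition, called a *clique tree* [4]. A *triangulation* of $U$ is a triangulated graph $M\supseteq U$. It is *minimal* if it contains no other triangulation of $U$.

**Definition 1.** An edge of a graph is *shared* if it lies in at least two cliques, or equivalently, if its ends have two non-adjacent common neighbors.

**Theorem 1.** *(See Rose et al. [18].) A triangulation $M$ of $U$ is minimal if and only if every edge of $M$ that is not in $U$ is shared in $M$.*

**Theorem 2.** *(See Heggernes et al. [10].) A minimal triangulation of a graph on $p$ vertices can be computed deterministically in $O(p^\alpha\log p)$ time.*

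Let $U$ be connected and let $H$ be a triangulation of $U$. Fix a *perfect elimination ordering* of $H$, that is, an ordering of $V$ in which the later neighbors of each vertex form a complete set. Let $D_v$ be the vertex set of the component of $U[\{u:u\le v\}]$ that contains $v$, and put $S_v=N_U(D_v)$. The *elimination tree* is rooted at the last vertex, and the parent of any other vertex $v$ is the earliest vertex of $S_v$. The following facts are standard [13,18].

* **(E1)** $D_v$ consists of $v$ and its descendants in the elimination tree. All vertices of $S_v$ are proper ancestors of $v$.
* **(E2)** $S_v$ consists of the later neighbors of $v$ in $U$, together with the sets $S_c\setminus\{v\}$ for the children $c$ of $v$.
* **(E3)** Joining each $v$ to all vertices of $S_v$ gives a triangulation $H_0\subseteq H$ of $U$, in which every set $\{v\}\cup S_v$ is complete.

Suppose that $W\subseteq V$ is closed under taking parents in this tree. By (E1), the components of $U-W$ are the sets $D_v$ for which $v\notin W$ and $v$ is the root or has its parent in $W$.

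### 2.3. Directed graphs and d-separation trees

As in [12], the DAG $G=(V,E)$ is connected. We assume $n=|V|\ge2$. Auxiliary undirected graphs may be disconnected. The *moral graph* $G^m$ arises by completing the parent set of each vertex and forgetting directions.

Let $T$ be a tree whose nodes are subsets of $V$ with union $V$. Deleting an edge $(C,C')$ splits $T$ into two subtrees, whose nodes have unions $V_1$ and $V_2$. The tree is a *d-separation tree* of $G$ if, for every such edge, $K=C\cap C'$ d-separates $V_1\setminus K$ from $V_2\setminus K$. It is *reduced* if no node is contained in another. Its *cost*, which bounds the number of tests, is
$$f(T)=\sum_{C\text{ a node of }T}\binom{|C|}{2}2^{|C|-2}.$$

For reduced trees, write $T'\preceq T$ if every node of $T'$ is contained in a node of $T$. Write $T'\prec T$ if, in addition, their node sets differ. A reduced d-separation tree $T$ is *minimal* if there is no reduced d-separation tree $T'\prec T$. Let $H_T$ be the graph on $V$ in which two vertices are adjacent when they lie in a common node of $T$.

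**Theorem 3.** *(See Liu et al. [12], Lemmas 2 and 3 and Theorem 2.)*

(a) *The reduced d-separation trees of $G$ are the clique trees of the triangulations of $G^m$.*

(b) *The minimal d-separation trees of $G$ are the clique trees of the minimal triangulations of $G^m$.*

(c) *If $T'\prec T$ are reduced d-separation trees of $G$, then $f(T')<f(T)$.*

**Example 1.** Let $r\ge2$, and let $G$ have the edges $a\to x_i$, $x_i\to y_i$ and $b\to y_i$ for $1\le i\le r$. Moralization adds the edges $(b,x_i)$. Adding $(a,b)$ to $G^m$ gives a triangulation with $2r$ cliques of size three, whose clique trees have cost $12r$. Completing $\{x_1,\dots,x_r\}$ instead gives a triangulation with two cliques of size $r+1$, whose clique trees have cost above $2^r$. By Theorems 1 and 3, all these trees are minimal d-separation trees.

## 3. Construction of a minimal d-separation tree below a given tree

We first prove three structural lemmas. We then derive an algorithm for dense graphs, and localize it so that its running time is linear in $n$. The first lemma is well known from the theory of clique separators (see, e.g., [11]). We prove it in the form needed here.

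**Lemma 1.** *Suppose that $U$ has a tree decomposition in which any two adjacent nodes intersect in a complete set of $U$. Then the minimal triangulations of $U$ are exactly the graphs $M=\bigcup_B M_B$, where $B$ ranges over the nodes and $M_B$ is a minimal triangulation of $U[B]$. Moreover, $M[B]=M_B$.*

**Proof.** A pair that is non-adjacent in $U$ lies in at most one node. Hence, for any triangulations $M_B$ of the graphs $U[B]$, their union induces $M_B$ on $B$. The union is triangulated, since it is obtained by pasting triangulated graphs along complete sets.

If $M$ is a minimal triangulation, then $\bigcup_B M[B]$ is a triangulation contained in $M$, so it equals $M$. Each $M[B]$ is minimal, for otherwise it could be replaced by a smaller triangulation of $U[B]$. Conversely, let all $M_B$ be minimal, and let $F$ be a triangulation of $U$ contained in their union. Then $F[B]=M_B$ for all $B$, so $F$ equals the union. □

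Call a family $\mathcal D$ of vertex sets *scattered* in $U$ if its members are nonempty, connected and pairwise disjoint, and no edge joins two different members. Let $U^{\mathcal D}$ be obtained from $U$ by completing $N_U[D]$ for every $D\in\mathcal D$. Many of the added edges may be unnecessary for triangulating $U$. The next lemma shows that the shared edges can nevertheless be trusted.

**Lemma 2.** *Let $\mathcal D$ be scattered in $U$, and let $M$ be a minimal triangulation of $U^{\mathcal D}$.*

(a) *If $x\in D\in\mathcal D$, then $N_U[D]$ is a clique of $M$, and it is the only clique containing $x$.*

(b) *An edge of $M$ that is neither in $U$ nor shared lies in $N_U[D]$ for some $D\in\mathcal D$.*

(c) *Every triangulation $F$ of $U$ with $F\subseteq M$ contains all shared edges of $M$.*

**Proof.** (a) Since $x\notin N_U[D']$ for $D'\ne D$, the closed neighborhood of $x$ in $U^{\mathcal D}$ is the complete set $N_U[D]$. Apply Lemma 1 to the decomposition of $U^{\mathcal D}$ with the two nodes $N_U[D]$ and $V\setminus D$. It shows that $M$ has no further edge at $x$.

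(b) By Theorem 1, an edge of $M$ that is not shared belongs to $U^{\mathcal D}$.

(c) Each $D\in\mathcal D$ is connected in $F$, and $N_F[D]=N_U[D]$ by (a). In a clique tree of $F$, the nodes meeting $D$ therefore form a subtree $\tau_D$ with union $N_U[D]$. These subtrees are pairwise disjoint, because no edge of $F$ joins two members of $\mathcal D$.

Contract each $\tau_D$ to the single node $N_U[D]$. The resulting tree $T^*$ is a tree decomposition of $F\cup U^{\mathcal D}$ with complete nodes. Thus $F\cup U^{\mathcal D}$ is a triangulation of $U^{\mathcal D}$ contained in $M$, so it equals $M$. In particular, every clique of $M$ is a node of $T^*$.

Let $(u,v)$ be an edge of $M$ that is not in $F$. In the clique tree of $F$, the nodes containing $u$ and those containing $v$ form two disjoint subtrees. A node of $T^*$ containing both vertices must come from some $\tau_D$ that meets both subtrees. Such a $\tau_D$ contains the shortest path between them. As the subtrees $\tau_D$ are disjoint, at most one of them does so. Hence $(u,v)$ is not shared in $M$. □

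Our algorithms approach their output from both sides.

**Definition 2.** A *bracket* for $U$ is a pair $(L,M)$ of graphs with $U\subseteq L\subseteq M$ and $M$ triangulated, such that

* **(B1)** every shared edge of $M$ belongs to $L$;
* **(B2)** every triangulation of $U$ contained in $M$ contains $L$.

An edge of $M$ that is not in $L$ is *open*. A clique of $M$ is *open* if it contains an open edge.

By (B1), each open edge lies in exactly one clique of $M$. The graph $U$ and the complete graph on $V$ form the *trivial* bracket. If a bracket has no open clique, then $L=M$, and this graph is a minimal triangulation of $U$ by (B2).

**Lemma 3.** *Let $(L,M)$ be a bracket for $U$. For each clique $P$ of $M$, let $\mathcal D_P$ be a possibly empty scattered family in $L[P]$, and write $N_P[D]$ for $N_{L[P]}[D]$. Obtain $L^+$ from $L$ by completing all sets $N_P[D]$ with $D\in\mathcal D_P$. Let $M'$ be any minimal triangulation of $L^+$, and obtain $L'$ from $L$ by adding the shared edges of $M'$. Then the following hold.*

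(a) *$M'\subseteq M$, and $M'[P]$ is a minimal triangulation of $L[P]^{\mathcal D_P}$ for each $P$.*

(b) *$(L',M')$ is a bracket for $U$.*

(c) *Every edge of $L'$ that is not in $L$ lies in an open clique $P$ of $(L,M)$, is shared in $M'[P]$, and has no end in a member of $\mathcal D_P$.*

(d) *The open cliques of $(L',M')$ are exactly those sets $N_P[D]$, $D\in\mathcal D_P$, that are not complete in $L'$.*

**Proof.** We have $L^+\subseteq M$, and by (B1) two different cliques of $M$ intersect in a complete set of $L$. Therefore $L^+[P]=L[P]^{\mathcal D_P}$, and Lemma 1 applies to $L^+$ and a clique tree of $M$. This gives (a).

Let $e$ be an edge of $M'$ that is not in $L$, and let $P$ be the unique clique of $M$ containing it. Every complete set of $M'$ containing $e$ is complete in $M$, so it lies in $P$. Consequently,
$$\text{the cliques of }M'\text{ containing }e\text{ are the cliques of }M'[P]\text{ containing }e. \tag{1}$$
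Now (c) follows from (1) and Lemma 2(a).

In (b), condition (B1) holds by the definition of $L'$. Let $F\subseteq M'$ be a triangulation of $U$. Since $F\subseteq M$, it contains $L$. So $F[P]$ is a triangulation of $L[P]$ contained in $M'[P]$, and by Lemma 2(c) it contains the shared edges of $M'[P]$. By (c), $F$ contains $L'$. This is (B2).

For (d), let $e$ be open in $(L',M')$ and let $P$ be as in (1). Then $e$ is neither in $L[P]$ nor shared in $M'[P]$. By Lemma 2(a,b), it lies in a clique $N_P[D]$ of $M'[P]$, and by (1) this is the clique of $M'$ containing $e$. Conversely, a set $N_P[D]$ that is not complete in $L'$ contains an open edge, and it is a clique of $M'$ by Lemma 2(a) and (1). □

Part (c) lets us decide where $L$ may grow, whichever minimal triangulation $M'$ is used. We choose the families so that, within each open clique, it grows only inside one clique of the given triangulation.

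**Lemma 4.** *Given a graph $U$ on $p\ge2$ vertices and a triangulation $H$ of $U$, a minimal triangulation of $U$ contained in $H$ can be computed in $O(p^\alpha\log^2p)$ time.*

**Proof.** Compute a clique tree $T_H$ of $H$. After $i$ rounds we have a bracket $(L,M)$ for $U$ with the following properties:

* $L\subseteq H$;
* each open clique $P$ is assigned a subtree $\tau(P)$ of $T_H$ with at most $p/2^i$ nodes, whose union contains $P$.

We start with the trivial bracket and $\tau(V)=T_H$. After $\lfloor\log_2p\rfloor+1$ rounds no open clique can remain, and $L$ is the required graph.

*One round.* For each open clique $P$, choose a centroid $K_P$ of $\tau(P)$, so that each component of $\tau(P)-K_P$ has at most half the nodes of $\tau(P)$. Let $\mathcal D_P$ consist of the components of $L[P\setminus K_P]$. For the other cliques put $\mathcal D_P=\emptyset$. Apply Lemma 3. By part (c), each new edge of $L'$ has both ends in some $K_P$, so $L'\subseteq H$.

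By part (d), each new open clique has the form $N_P[D]$. The set $D$ is connected in $H$ and disjoint from $K_P$. Hence all nodes of $T_H$ that meet $D$ lie in one component $Z$ of $T_H-K_P$. Since $\tau(P)$ covers $D$, the intersection $Z\cap\tau(P)$ is a component of $\tau(P)-K_P$ that covers $D$. It contains the neighbor $K'$ of $K_P$ in $Z$.

A vertex of $N_P[D]\setminus D$ lies in $K_P$. It also lies in a node of $Z$, because it has a neighbor in $D$. It therefore lies in $K'$. So we may put $\tau(N_P[D])=Z\cap\tau(P)$, which restores the second property.

*Time for one round.* The families $\mathcal D_P$ have at most $3p$ members in total. Indeed, at most $p$ members contain a vertex that lies in only one clique of $M$. Any other $D\in\mathcal D_P$ meets $P\cap P'$ for some neighbor $P'$ of $P$ in a fixed clique tree of $M$. The set $P\cap P'$ is complete in $L$, so it meets at most one member of $\mathcal D_P$. This accounts for at most $2(p-1)$ further members.

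Store $L$ as an adjacency matrix. To find the components of $L[P\setminus K_P]$, run a search that compares each reached vertex with the list of vertices not yet reached. Each comparison either reaches a new vertex or finds an open edge in $P$ that this search has not examined before. To find $N_P[D]$, compare each $y\in P\cap K_P$ with the vertices of $D$ until a neighbor appears. There is at most one success for each pair $(y,D)$, and the failures are distinct open edges in $P$.

Each open edge lies in only one clique, so these steps take $O(p^2)$ time in total. The centroids and the new subtrees take $O(p)$ time each, hence also $O(p^2)$ in total.

Let $A$ be the incidence matrix of vertices against the sets $N_P[D]$. The product $AA^{\mathsf T}$ gives $L^+$, and Theorem 2 gives $M'$. If $B$ is the incidence matrix of vertices against the cliques of $M'$, then the shared edges correspond to the off-diagonal entries of $BB^{\mathsf T}$ that are at least two. This gives $L'$.

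Finally, multiply the adjacency matrix of the complement of $L'$ by $A$. A set $N_P[D]$ is an open clique exactly when its column has a nonzero entry in the row of one of its own vertices. No open clique is listed twice, since an open edge determines $P$, and different members of $\mathcal D_P$ have different closed neighborhoods. A round thus takes $O(p^\alpha\log p)$ time. □

To make the time linear in $n$, we apply Lemma 4 to $O(n/w)$ graphs with $O(w)$ vertices each. They are selected by a routine tree partition, in the style of Frederickson [8].

**Lemma 5.** *Given a rooted tree on $n$ vertices and an integer $w\ge1$, one can partition its vertices in $O(n)$ time into nonempty sets $R_1,\dots,R_q$, with $q\le n/w+1$ and $|R_i|<2w$, such that*

(a) *each set $R_1\cup\dots\cup R_i$ is closed under taking parents;*

(b) *for $i>1$, all vertices of $R_i$ whose parent is outside $R_i$ have the same parent.*

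**Proof.** Work upwards from the leaves. Each vertex $v$ passes a set $Z_v$ of at most $w$ vertices to its parent. To form it, add the sets $Z_c$ of the children of $v$ to an initially empty buffer, one at a time. Whenever the buffer holds at least $w$ vertices, output it as a part and empty it. Let $Z_v$ consist of $v$ and the final contents of the buffer. At the root, output $Z_v$ as well.

Every part has fewer than $2w$ vertices, and every part but the last has at least $w$. Numbering the parts in reverse order of output gives (a) and (b). With linked lists the time is $O(n)$. □

**Lemma 6.** *Let $U$ be a connected graph on $n\ge2$ vertices. Let $T$ be a clique tree of a triangulation $H$ of $U$, with largest node of size $w$. Given $U$ and $T$, a minimal triangulation of $U$ contained in $H$ can be computed in $O(nw^{\alpha-1}\log^2w)$ time.*

**Proof.** Root $T$, and order the vertices by decreasing depth of the highest node containing them. The later $H$-neighbors of a vertex all lie in its highest node, so this is a perfect elimination ordering. In particular, $H$ and $U$ have fewer than $nw$ edges. By (E2), the elimination tree and the lists $S_v$ can be computed in $O(nw)$ time. By (E3), we may replace $H$ by $H_0$. Apply Lemma 5 to the elimination tree.

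After stage $i$, with $W=R_1\cup\dots\cup R_i$, we have a bracket $(L,M)$ for $U$ such that $L\subseteq H$ and the following hold.

* **(J1)** If $x$ lies in a component $D$ of $U-W$, then $x$ has the same neighbors in $L$ as in $U$, and $N_U[D]$ is the only clique of $M$ containing $x$.
* **(J2)** Every open clique equals $N_U[D]$ for some component $D$ of $U-W$.

The trivial bracket satisfies these conditions for $W=\emptyset$. For $W=V$, condition (J2) shows that $L$ is the required graph.

*One stage.* Let $R$ be the next part and $W'=W\cup R$. Let $D^1,\dots,D^k$ be the components of $U-W$ that meet $R$, and put
$$P_j=N_U[D^j],\qquad Y=R\cup N_U(D^1)\cup\dots\cup N_U(D^k).$$
In the first stage $Y=R$. In a later stage, each $D^j$ equals $D_v$ for some $v\in R$ whose parent lies in $W$. These vertices have a common parent $z$, and (E2) gives $N_U(D^j)\subseteq\{z\}\cup S_z$. In both cases $|Y|<3w$.

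Let $\mathcal Q$ be the family of components of $U-W'$ contained in $D^1\cup\dots\cup D^k$. Its members are the sets $D_c$ for which $c\notin R$ and the parent of $c$ is in $R$.

For each clique $P$ of $M$, let $\mathcal D_P$ consist of all components of $U-W'$ contained in $P$. By (J1), each component $D$ of $U-W'$ belongs to exactly one such family, the families are scattered, and $N_P[D]=N_U[D]$. Form $L^+$ as in Lemma 3.

An edge of $L^+[Y]$ that is not in $L$ lies in some set $S_v$, since $Y\subseteq W'$. Hence $L^+[Y]\subseteq H[Y]$. Use Lemma 4 to find a minimal triangulation $F$ of $L^+[Y]$ contained in $H[Y]$, and put $M'=L^+\cup F$.

We claim that $M'$ is a minimal triangulation of $L^+$. In a clique tree of $M$, replace each node $P_j$ by $P_j\cap Y$, and attach to it a leaf $N_U[Q]$ for each $Q\in\mathcal Q$ with $Q\subseteq D^j$. By (J1), the result is a tree decomposition of $L^+$. Adjacent nodes intersect in complete sets of $L^+$, and by (J2) all nodes other than the sets $P_j\cap Y$ are complete in $L^+$.

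Intersecting all nodes with $Y$ gives a decomposition of $L^+[Y]$ with the same properties. By Lemma 1, $F$ arises from $L^+[Y]$ by minimally triangulating each $L^+[P_j\cap Y]$. Lemma 1, applied now to $L^+$, proves the claim.

Lemma 3 gives a new bracket $(L',M')$. The cliques of $M$ other than $P_1,\dots,P_k$ remain complete in $M'$, so the subgraphs they induce have no shared edges. By Lemma 3(c), each new edge of $L'$ therefore lies in some $P_j\cap Y$. It is thus an edge of $F$, and $L'\subseteq H$.

In particular, no vertex outside $W'$ gains a neighbor in $L'$. Let $x$ lie in a component $D$ of $U-W'$. Every clique of $M'$ containing $x$ lies in the unique clique $P$ of $M$ containing $x$. By Lemmas 3(a) and 2(a), the only such clique is $N_U[D]$. This proves (J1) for $W'$, and (J2) follows from Lemma 3(d).

*Implementation.* We do not store $M$ in full. An open edge with both ends in $W$ lies in some $S_v$ by (J2), so it is an edge of $H$. In the lists $S_v$, we mark which edges belong to $L$ and which are open with both ends in $W$. Reading or rewriting $H[Y]$ and its marks takes $O(w^2)$ time, by scanning $S_v$ for $v\in Y$.

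Call a pair in $Y$ *active* if it lies in some $P_j$ and is not an edge of $L$. A pair in $Y$ that is not active belongs to $L^+$ exactly when it carries one of the two marks, and its status does not change in this stage. For an active pair $(u,v)$, define
$$a(u,v)=\bigl|\{Q\in\mathcal Q:u,v\in N_U(Q)\}\bigr|,\qquad s(u,v)=\sum_{Q\in\mathcal Q:\ u,v\in N_U(Q)}|N_U(Q)|.$$
The pair belongs to $L^+$ exactly when $a(u,v)\ge1$. This determines $L^+[Y]$, from which we compute $F$.

Let $g(u,v)$ be the number of common neighbors of $u$ and $v$ in $F$. We claim that an active edge $(u,v)$ of $F$ is open in $(L',M')$ if and only if
$$a(u,v)=1\quad\text{and}\quad g(u,v)=s(u,v)-2. \tag{2}$$
All sets $N_U[Q]$ are cliques of $M'$, so $a(u,v)=1$ is necessary by Lemma 3(d). Suppose that it holds, and let $Q$ be the corresponding member of $\mathcal Q$. Then $(u,v)$ is open exactly when all common neighbors of $u$ and $v$ in $M'$ lie in $N_U[Q]$.

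These common neighbors lie in the clique $P_j$ containing the pair. Those outside $Y$ lie in members of $\mathcal Q$, and hence in $Q$, because $a(u,v)=1$. Those in $Y$ are counted by $g(u,v)$, and they include the other $|N_U(Q)|-2$ vertices of $N_U(Q)$. This proves (2). All remaining active edges of $F$ belong to $L'$, so the new marks are determined.

The active pairs are found by one product of the incidence matrix of the sets $P_j\cap Y$ with its transpose, where $k<2w$. The values $g$ are found by squaring the adjacency matrix of $F$. The values $a$ and $s$ are given by two products of a $|Y|\times|\mathcal Q|$ matrix with a $|\mathcal Q|\times|Y|$ matrix, whose entries are read from the lists $S_c$. Splitting these matrices into blocks of side $O(w)$, we see that a stage takes time
$$O\bigl(w^\alpha\log^2w+|\mathcal Q|\,w^{\alpha-1}\bigr).$$
There are at most $2n/w$ stages. A set $D_c$ belongs to $\mathcal Q$ only in the stage that treats the parent of $c$, so the numbers $|\mathcal Q|$ sum to at most $n$. The stated bound follows. □

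We can now state the main result. When $T$ has the single node $V$, its first part is Theorem 3(b). That part follows easily from [12]; the new content is the construction.

**Theorem 4.** *Let $T$ be a reduced d-separation tree of a connected DAG $G$ on $n\ge2$ vertices, and let $w$ be the size of its largest node. For a tree $T'$, the following statements are equivalent:*

(1) *$T'$ is a minimal d-separation tree of $G$ and $T'\preceq T$;*

(2) *$T'$ is a clique tree of a minimal triangulation of $G^m$ contained in $H_T$.*

*Given $G^m$ and $T$, such a tree $T'$ can be constructed deterministically in time*
$$O\bigl(nw^{\alpha-1}\log^2w\bigr),$$
*and in particular in time $O(nw^{1.372})$. It satisfies $f(T')\le f(T)$, with equality if and only if $T$ is minimal. Whether $T$ is minimal can be decided within the same time.*

**Proof.** By Theorem 3(a), $H_T$ is a triangulation of $G^m$ with clique tree $T$. Let $T'$ be a clique tree of a triangulated graph $M$ on $V$. If $T'\preceq T$, then clearly $M\subseteq H_T$. If $M\subseteq H_T$, then each clique of $M$ is complete in $H_T$ and lies in a node of $T$, so $T'\preceq T$. The equivalence now follows from Theorem 3(b).

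Apply Lemma 6 to $G^m$ and $T$. The resulting graph $M$ has fewer than $nw$ edges, so a clique tree $T'$ of $M$ is found in $O(nw)$ time. If $M=H_T$, then $T$ is minimal by Theorem 3(b), and it has the same nodes and cost as $T'$. Otherwise $T'\prec T$, so $T$ is not minimal, and $f(T')<f(T)$ by Theorem 3(c). The two cases are distinguished by counting edges. For $H_T$ this takes $O(nw)$ time, using the ordering in the proof of Lemma 6. □

**Example 2.** For the DAG of Example 1, let $T$ be the star with nodes $C_i=\{a,b,x_i,y_i\}$ and center $C_1$. Its cost is $24r$. In the first round of Lemma 4, with centroid $C_1$, the components are $\{x_i,y_i\}$ for $i\ge2$, and the sets $C_2,\dots,C_r$ are completed. The edge $(a,b)$ is shared and enters $L$, while the edges $(a,y_i)$ for $i\ge2$ stay open. The second round discards these open edges. The output is a minimal tree of cost $12r$.

Recall that the *treewidth* of a graph is one less than the smallest possible size of a largest node in a tree decomposition. Making the largest node small is mentioned in [12] as an aim different from minimality. For bounded treewidth, both aims can be met in linear time.

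**Corollary 1.** *Fix $k$. Given the moral graph of a connected DAG, of treewidth $k$, one can construct in $O(n)$ time a minimal d-separation tree whose largest node is as small as in any reduced d-separation tree.*

**Proof.** Bodlaender's algorithm [5] finds in $O(n)$ time a tree decomposition with nodes of size at most $k+1$. Complete its nodes, take a clique tree of the resulting triangulation, and apply Theorem 4. By Theorem 3(a), every reduced d-separation tree has a node of size at least $k+1$. □

We next ask whether matrix multiplication can be avoided. In the *orthogonal vectors problem* $\mathrm{OV}(N,d)$, we are given two lists $A,B$ of $N$ vectors in $\{0,1\}^d$, and must decide whether some $x\in A$ and $y\in B$ have inner product zero. The *high-dimensional orthogonal vectors hypothesis* says that $\mathrm{OV}(N,N)$ requires $N^{\omega-o(1)}$ time [7,14]. The strong exponential time hypothesis excludes time $N^{2-\varepsilon}d^{O(1)}$ for every $\varepsilon>0$ [20]. The reductions below use the familiar device of one vertex for each coordinate, as in [17].

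**Theorem 5.** *Consider the problem of deciding, from the moral graph of a connected DAG on $n$ vertices and a reduced d-separation tree $T$, whether $T$ is minimal.*

(a) *If it can be solved in $O(n^\beta)$ time with $\beta\ge2$, then $\mathrm{OV}(N,N)$ can be solved in $O(N^\beta)$ time.*

(b) *Let $\ell$ be the number of vertices and edges of the moral graph plus the total size of the nodes of $T$. If the problem can be solved in $O(\ell^{2-\varepsilon})$ time with $0<\varepsilon<1$, then $\mathrm{OV}(N,d)$ can be solved in $O((Nd)^{2-\varepsilon})$ time.*

**Proof.** Regard the entries of $A$ and $B$ as $2N$ distinct vertices, where $N\ge2$. Let $A_i$ and $B_i$ consist of those with a one in coordinate $i$. Delete every coordinate for which $A_i$ or $B_i$ is empty. If no coordinate remains, or if $A_i\cup B_i=A\cup B$ for some $i$, the answer is immediate. Assume that neither happens.

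(a) Form a DAG with an acyclic tournament on $A$ and another on $B$. For each coordinate $i$, add a vertex $c_i$, a vertex $a_i$ with parents $A_i\cup\{c_i\}$, and a vertex $b_i$ with parents $B_i\cup\{c_i\}$.

Let $T$ have the central node $A\cup B$, adjacent to the nodes $A_i\cup B_i\cup\{c_i\}$. Attach to the $i$th of these the leaves $A_i\cup\{c_i,a_i\}$ and $B_i\cup\{c_i,b_i\}$. The DAG is connected and has at most $5N$ vertices. Its moral graph and $T$ can be written down in $O(N^2)$ time.

The tree is a tree decomposition of the moral graph, and our assumptions ensure that no node contains another. It is therefore a clique tree of $H_T$, and a reduced d-separation tree by Theorem 3(a). The edges of $H_T$ outside the moral graph are exactly the pairs $(x,y)$ with $x\in A$ and $y\in B$. Such a pair lies in a node other than the central one exactly when $x$ and $y$ are not orthogonal. By Theorems 1 and 3(b), $T$ is minimal if and only if there is no orthogonal pair.

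(b) Let $X=A\cup B$, and let $X_1,X_2,\dots$ list the sets $A_i\cup B_i$ together with $A$ and $B$. Each $X_i$ is a proper subset of $X$ with at least two elements. Form a DAG whose sources are the vertices of $X$ and one vertex $c_i$ for each $X_i$. For every $x\in X_i$, add a vertex $t_{ix}$ with parents $x$ and $c_i$. This DAG is connected.

Let $T$ have the central node $X$, adjacent to the nodes $X_i\cup\{c_i\}$. Attach to the $i$th of these the leaves $\{x,c_i,t_{ix}\}$ for $x\in X_i$. As in (a), $T$ is a reduced d-separation tree. Both $\ell$ and the construction time are $O(Nd)$.

The edges of $H_T$ outside the moral graph are all the pairs in $X$, and such a pair is shared exactly when it lies in some $X_i$. Pairs within $A$ or within $B$ always do. Again $T$ is minimal if and only if there is no orthogonal pair. □

Both conclusions also apply to constructing a minimal tree below $T$, since its node set equals that of $T$ exactly when $T$ is minimal. As $w\le n$, the high-dimensional hypothesis excludes any bound $O(nw^{\beta-1})$ with $2\le\beta<\omega$.

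We close this section by comparing Theorem 4 with earlier algorithms. Blair, Heggernes and Telle [3] solved the sandwich problem in $O(t(m+t))$ time, where $t$ is the number of edges added by the given triangulation. Their algorithm is still used in treewidth computations [19]. Dahlhaus [6] obtained $O(nm)$ time. The same bound is achieved by LB-Triang [2], and up to an inverse Ackermann factor by Heggernes and Peyton [9]. These worst-case bounds are at least quadratic in $n$ for bounded $w$, and at least cubic on dense graphs.

Our bound is asymptotically smaller than $nm$ whenever $w\le n^{0.72}$, and also whenever $m\ge n^{1.38}$. For very sparse graphs with very large nodes, $O(nm)$ remains the smaller bound. There, Theorem 5(b) indicates that nearly quadratic time cannot be avoided. A recent preprint [15] announces $\omega\le9/4$, which would turn our bound into $O(nw^{5/4+\varepsilon})$. None of our proofs depends on it.

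Several ingredients have earlier sources. Brackets restate, in terms of edges, the method of completing non-crossing minimal separators [16]. Adjusting the separators of the given triangulation and then using an unconstrained algorithm is the plan followed by Dahlhaus [6]. Charging work to non-edges, and treating all subproblems of one level by a single matrix product, are ideas of [10]. Nogler, Totschnig and Vassilevska Williams [14] recently reached matrix multiplication time for related problems, such as finding the components left by deleting each closed neighborhood; their algorithms are not used here. What we add is the use of Lemma 2 to steer an unconstrained algorithm into the given triangulation in logarithmically many rounds, and the localization in Lemma 6.

## 4. Conclusions

Given the moral graph of a connected DAG, any reduced d-separation tree can be refined to a minimal one in $O(nw^{\alpha-1}\log^2w)$ time, without increasing its cost or its largest node. Thus any guarantee on these two quantities that a heuristic or an approximation algorithm provides can be combined with minimality. The same bound holds for the minimal triangulation sandwich problem on connected graphs. Under the high-dimensional orthogonal vectors hypothesis, its worst-case exponent is best possible.

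The output is minimal, but it need not have the least cost among the trees below the given one. We also leave open whether a faster algorithm for high-dimensional orthogonal vectors would, conversely, give a faster construction.

## References

[1] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou, More asymmetry yields faster matrix multiplication, in: Proceedings of SODA, 2025.

[2] A. Berry, J.P. Bordat, P. Heggernes, G. Simonet, Y. Villanger, A wide-range algorithm for minimal triangulation from an arbitrary ordering, J. Algorithms 58 (2006) 33–66.

[3] J.R.S. Blair, P. Heggernes, J.A. Telle, A practical algorithm for making filled graphs minimal, Theoret. Comput. Sci. 250 (2001) 125–141. Preliminary version in SWAT 1996.

[4] J.R.S. Blair, B. Peyton, An introduction to chordal graphs and clique trees, in: Graph Theory and Sparse Matrix Computation, Springer, New York, 1993.

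[5] H.L. Bodlaender, A linear-time algorithm for finding tree-decompositions of small treewidth, SIAM J. Comput. 25 (1996) 1305–1317.

[6] E. Dahlhaus, Minimal elimination ordering inside a given chordal graph, in: WG 1997, Lecture Notes in Comput. Sci., vol. 1335, Springer, 1997, pp. 132–143.

[7] M. Dalirrooyfard, J. Kaufmann, Approximation algorithms for min-distance problems in DAGs, in: Proceedings of ICALP, 2021.

[8] G.N. Frederickson, Data structures for on-line updating of minimum spanning trees, with applications, SIAM J. Comput. 14 (1985) 781–798.

[9] P. Heggernes, B.W. Peyton, Fast computation of minimal fill inside a given elimination ordering, SIAM J. Matrix Anal. Appl. 30 (2008) 1424–1444.

[10] P. Heggernes, J.A. Telle, Y. Villanger, Computing minimal triangulations in time $O(n^\alpha\log n)=o(n^{2.376})$, SIAM J. Discrete Math. 19 (2005) 900–913.

[11] H.G. Leimer, Optimal decomposition by clique separators, Discrete Math. 113 (1993) 99–123.

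[12] B. Liu, J. Guo, B.-Y. Jing, A note on minimal d-separation trees for structural learning, Artificial Intelligence 174 (2010) 442–448.

[13] J.W.H. Liu, The role of elimination trees in sparse factorization, SIAM J. Matrix Anal. Appl. 11 (1990) 134–172.

[14] J. Nogler, A. Totschnig, V. Vassilevska Williams, Asteroidal triples and friends in (likely necessary) matrix multiplication time, arXiv:2610.22133, 2026.

[15] OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, github.com/openai/math, 2026.

[16] A. Parra, P. Scheffler, Characterizations and algorithmic applications of chordal graph embeddings, Discrete Appl. Math. 79 (1997) 171–188.

[17] L. Roditty, V. Vassilevska Williams, Fast approximation algorithms for the diameter and radius of sparse graphs, in: Proceedings of STOC, 2013, pp. 515–524.

[18] D.J. Rose, R.E. Tarjan, G.S. Lueker, Algorithmic aspects of vertex elimination on graphs, SIAM J. Comput. 5 (1976) 266–283.

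[19] H. Tamaki, A contraction-recursive algorithm for treewidth, arXiv:2307.01318, 2023.

[20] R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, Theoret. Comput. Sci. 348 (2005) 357–365.

[21] X. Xie, Z. Geng, Q. Zhao, Decomposition of structural learning about directed acyclic graphs, Artificial Intelligence 170 (2006) 422–439.
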